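# Sum-Pooled Landmarks Are Asymptotically Optimal for Certified Point-Cloud Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Closed-form landmark classifiers of persistence diagrams have been observed to match trained transformers. We prove that, in a basic random model, no certified classifier can beat them. The input is the degree-one alpha diagram of a planar cloud of order $n^2$ points, restricted to a compact window. One class is Poisson, and the other is a contiguous perturbation of its intensity or local interactions. Let $\rho$ be the Mahalanobis margin of the sum-pooled features and $\mathsf N$ the standard normal distribution function.

*(i)* Every classifier certified at bottleneck radius $\varepsilon/n$, or at $1$-Wasserstein radius $\varepsilon$, has limiting certified accuracy at most $\mathsf N(\rho/2)$, however small $\varepsilon>0$ is.

*(ii)* Certification cannot be dropped. For some classes this ceiling is $1/2$, while a function of the exact diagram reaches $99\%$.

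*(iii)* Record the diagram to any fixed fraction of the spacing between its points. The posterior class probability is then asymptotically a logistic function of one sum-pooled feature.

*(iv)* Fisher's rule on tent landmarks comes arbitrarily close to the ceiling, with a landmark budget and a training size independent of $n$.

## 1 Introduction

A persistence diagram records the holes of a point cloud as a multiset in the birth–death plane. The simplest way to vectorize it is to sum fixed functions over its points. Persistence images (Adams et al., 2017) do this. So do the PLACE and PALACE embeddings of Majhi et al. (2026a,b), which pool the tent coordinates of Mitra and Virk (2024). Architectures such as Persformer (Reinauer et al., 2021) can also exploit relations between points.

Majhi et al. (2026b) report two findings that go beyond their theory. Their sum-pooled embedding, followed by a kernel classifier, matches Persformer on planar point clouds. On their graph benchmarks, a Mahalanobis margin is the most reliable closed-form predictor of accuracy. These findings raise a question that distortion bounds do not address: *does a diagram contain class information that a stable classifier can use but sum pooling discards?*

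There is reason to expect that it does. Neighbouring holes share vertices, so their diagram points are dependent, and some tuples even satisfy exact algebraic identities. A central limit theorem for sums does not limit what a nonlinear rule can extract from this dependence.

This paper shows that the answer is nevertheless no, for loops in large planar clouds near a Poisson law. The classes are taken close enough that the error does not vanish, so that classifiers can be compared by their limiting accuracy.

### 1.1 Contribution and Organization

The central result is a decoupling theorem (Theorem 3.1). If a spatial sum over the cloud is asymptotically *uncorrelated* with every sum-pooled feature, then it is asymptotically *independent* of every stable function of the diagram. We use it to settle the classification problem in four parts:

1. An accuracy ceiling for all certified classifiers, determined by the Mahalanobis margin (Theorem 4.1).
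2. A pair of classes showing that uncertified classifiers can exceed it (Theorem 4.2).
3. A per-prediction formula for the posterior probability (Theorem 5.1).
4. A closed-form landmark rule that attains the ceiling and estimates this posterior (Theorem 5.2).

Section 2 proves the locality estimates we need, and Section 3 the decoupling theorem. Sections 4 and 5 treat classification. Section 6 discusses limitations.

### 1.2 Related Work

**Inference from diagrams.** Hiraoka et al. (2018), Krebs and Polonik (2019), and Biscio et al. (2020) prove asymptotic normality of chosen linear statistics. Bagchi et al. (2026) develop minimax testing for landmark mean embeddings at bounded cardinality. Biagetti et al. (2026) learn topological summaries by maximizing Fisher information. Tropical coordinates are sufficient because they are injective (Monod et al., 2019; Kumar and Dhar, 2026), so their number grows with the diagram. We know of no earlier theorem comparing a fixed-size vectorization with all stable classifiers of a random cloud's diagram.

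**Borrowed ideas.** The closest analogue is the broken sample problem (Bai and Hsing, 2005; Jiao et al., 2025). There, linear statistics of two unmatched samples asymptotically capture the likelihood ratio. That theory concerns independent pairs with a square-integrable joint density, whereas the tuples here overlap and have singular laws. In spirit, our theorem is a Boltzmann–Gibbs principle (Brox and Rost, 1984).

The proof uses the antisymmetry method of Stein (1986) and smoothing by isolated configurations, as in Penrose and Peres (2011). Lemma 2.1 combines the influence bound of O'Donnell and Servedio (2007) with a counting argument in the style of Aizenman et al. (1987).

## 2 Locality Theory

This section shows that a local change to the cloud has an essentially local effect on the diagram. No subcriticality assumption is made.

### 2.1 The Model

Fix $0<w<1/3$ and the triangular window
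$$W=\{(b,d): b\ge w,\ d-b\ge w,\ d\le 1-w\}.$$
After rescaling, every compact subset of $\{0<b<d\}$ lies in such a window. A *diagram* $A$ is a finite multiset in $W$, viewed as a counting measure, and $A(\phi)=\sum_{a\in A}\phi(a)$. The bottleneck and $1$-Wasserstein distances $d_{\mathcal B}$ and $d_1$ use the sup-norm.

For finite $\omega\subset\mathbb R^2$, let $D(\omega)$ be the part in $W$ of its degree-one alpha (equivalently, Čech) diagram, parametrized by radius. Fix a continuous, compactly supported $f\ge0$ with $\Lambda=\max f>0$. Under $P_0$, the cloud $\omega$ is Poisson with intensity $f(x/n)$, and $D=D(\omega)$. Until Section 4 we work under $P_0$. Constants $c,C>0$ depend only on $f$ and $w$, unless subscripts indicate more.

Write $Q_r(x)=x+[-r,r]^2$. A *site* is a point $z\in10\mathbb Z^2$, and its *block* is $Q_5(z)$. A Poisson process is *tame* if it is finite with intensity at most $\Lambda$. On a square $Q$, its law has density at most $e^{\Lambda|Q|}$ with respect to the Poisson law of intensity $\Lambda$.

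We repeatedly use two standard results.

- **Stability** (Cohen-Steiner et al., 2007). Clouds within Hausdorff distance $\eta$ have unrestricted diagrams within bottleneck distance $\eta$.
- **The Mecke formula** (Last and Penrose, 2017, Thm. 4.4). For a Poisson process $\omega$ with intensity measure $\mu$, summing over tuples of distinct points,
$$E\sum_{\mathbf x\in\omega^k}H(\mathbf x,\omega)=\int EH(\mathbf x,\omega\cup\mathbf x)\,d\mu^k(\mathbf x).$$

### 2.2 Peaks and Their Reach

The *values* of a cloud are the half-distances of its pairs and the circumradii of its triples. Almost surely, different pairs and triples have different values. Every diagram coordinate is a value, and no value is used twice.

Let $\mathrm{ht}(y)=\mathrm{dist}(y,\omega)$ be the *height* of $y$. Alexander duality and the elder rule give the following description (Edelsbrunner and Harer, 2010; see also Biscio et al., 2020, §2.2). Each diagram point $(b,d)$ belongs to a *peak* $v$. This is a local maximum of the height, and is the circumcentre of a triple with circumradius $d=\mathrm{ht}(v)$. The birth $b$ is characterized by two conditions:

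1. The component of $v$ in $\{\mathrm{ht}>b\}$ contains no point higher than $v$.
2. Some path in $\{\mathrm{ht}\ge b\}$ joins $v$ to a higher point.

The closure of the component in (1) contains the midpoint of a pair at distance $2b$.

The point has *reach at most $r$* if this component and one such path lie in $Q_r(v)$. Since $d<1$, the presence of such a point depends only on $\omega\cap Q_{r+2}(v)$. The height is $1$-Lipschitz, so by (1) the peaks of points in $W$ are $w$-separated. Hence each block contains at most $C$ of them, and $|D|\le Cn^2$.

**Lemma 2.1 (Low components are small).** *Let $\omega$ be a tame Poisson process together with at most five fixed points. Fix $x\in\mathbb R^2$ and $b<1$, and let $V$ be $\{\mathrm{ht}>b\}$ or $\{\mathrm{ht}\ge b\}$. Let $E_r$ be the event that the component of $x$ in $V\cap Q_r(x)$ meets $\partial Q_r(x)$ and has height below $1$ throughout. Then $P(E_r)\le Ce^{-c\sqrt r}$.*

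*Proof.* Take $x=0$, $r\ge1$ and $k=\lceil C_0\sqrt r\rceil$. The events $E_s$ decrease, and $E_s$ depends only on $\omega\cap Q_{s+1}$. It therefore suffices to prove, for large $C_0$,
$$P(E_{s+k}\mid\omega\cap Q_{s+1})\le\tfrac12\qquad\text{for integers }0\le s\le r-k.$$

Condition on $\omega\cap Q_{s+1}$, and call the unit lattice squares *cells*. Let $\mathcal C$ be the component of $0$ in $V\cap Q_{s+k}$. Let $\nu$ count the cells of $Q_{s+k}$ outside $Q_{s+2}$ that meet $\mathcal C$. For an integer $\ell$, set
$$A=\{\nu\ge2\ell\}\cup\{\mathcal C\text{ contains a point of height}\ge1\}.$$
This event is preserved by deleting cloud points.

It can be decided by inspecting $C(\ell+r)$ cells outside $Q_{s+1}$. Start from $Z=Q_{s+2}$, and always keep the cells in or adjacent to $Z$ inspected. Repeatedly add to $Z$ a cell of $Q_{s+k}$ that meets the component of $0$ in $V\cap Z$. Stop after $2\ell$ additions, or when none is possible.

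For a cell $y$ outside $Q_{s+1}$, let $p_y\ge e^{-\Lambda}$ be the probability that it has no Poisson point. Let $I_y$ be the probability that $A$ fails but holds once $y$ is emptied. The event that $A$ holds and $y$ is not inspected is independent of the contents of $y$. Thus
$$\sum_yI_y=E\Big[\mathbf 1_A\sum_{y\text{ inspected}}\big(\mathbf 1_{y\text{ empty}}/p_y-1\big)\Big]\le C\sqrt{\ell+r},$$
because the inner sum is a martingale with bounded increments.

Now empty a $3\times3$ group of cells, one cell at a time. The probability that this turns $A$ from false to true is at most $e^{8\Lambda}$ times the sum of $I_y$ over the group.

Suppose $E_{s+k}$ holds and $\ell\le\nu<2\ell$. Then $A$ fails. Emptying the group centred at any counted cell makes it hold, unless that group contains a fixed point. There are at most $80$ such exceptions, so
$$(\ell-80)\,P(E_{s+k},\ \ell\le\nu<2\ell)\le C\sqrt{\ell+r}.$$
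On $E_{s+k}$ we have $\nu\ge k-2$. Summing over $\ell=2^i(k-2)$ bounds the conditional probability by $C(k^{-1/2}+\sqrt r/k)$, which is at most $1/2$ for large $C_0$. ∎

**Lemma 2.2 (Intensity and reach).** *For a tame Poisson process, a Borel set $B\subset W$ and $r\ge0$, the expected number of diagram points in $B$ with peak in a given block and reach exceeding $r$ is at most $Ce^{-c\sqrt r}|B|$.*

*Proof.* Apply the Mecke formula to the death triple and the birth pair, which together have at most five points. Let $t$ be the sup-distance from the peak $v$ to the midpoint of the pair. If the point is counted, one of the two events of Lemma 2.1 occurs at $x=v$ with radius $\max(r,t-1)$. It therefore suffices to show that the tuples with $v$ in the block, $(b,d)\in B$ and $t\le j$ have volume at most $Cj^2|B|$ for $j\ge1$.

Parametrize the triple by $v$, $d$ and three angles. The Jacobian is bounded. If the pair has an endpoint outside the triple, polar coordinates for that endpoint about the other one supply $b$, again with bounded Jacobian. Otherwise $b=d\sin(\vartheta/2)$ for an angle difference $\vartheta$, and $|\partial b/\partial\vartheta|=\frac12\sqrt{d^2-b^2}\ge c$ on $W$. In each case the remaining variables range over a volume at most $Cj^2$. ∎

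**Lemma 2.3 (Local changes).** *Let $\omega,\omega'$ be tame Poisson processes, coupled in any way so that they agree outside $Q_r(z)$. Except with probability $Ce^{-c\sqrt r}$,*
$$D(\omega')-D(\omega)=D(\omega'\cap Q_{2r}(z))-D(\omega\cap Q_{2r}(z)).$$

*Proof.* We may assume $r$ is large. All four clouds are tame. By Lemma 2.2, except with the stated probability, every peak $v$ of each has reach at most $\max(r,\|v-z\|_\infty)/10$. Then restriction to $Q_{2r}(z)$ does not affect the points with peak in $Q_{3r/2}(z)$. The change inside $Q_r(z)$ does not affect the others. ∎

### 2.3 Gaussian Limits

**Lemma 2.4 (Variance bound).** *Let $X_z$, for $z$ in a finite set $\mathcal Z$ of sites, be Hilbert-valued functions of $\omega$ with $\|X_z\|_2\le a$. Suppose that for all $r\ge R\ge1$, each $X_z$ is within $a'e^{-c\sqrt r}$ in $L^2$ of a function of $\omega\cap Q_r(z)$. Then*
$$\operatorname{Var}\sum_zX_z\le C|\mathcal Z|\,(a^2R^2+aa').$$

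*Proof.* Put $r=\|z-z'\|_\infty/2$. The conditional expectations of $X_z$ and $X_{z'}$ given the cloud in $Q_r(z)$ and $Q_r(z')$, respectively, are independent. So the covariance is at most $2aa'e^{-c\sqrt r}$ if $r\ge R$, and at most $a^2$ otherwise. Sum over pairs. ∎

**Definition 2.1 (Extensive statistics).** A *local statistic* is a finite sum of sequences
$$G_n=\frac1n\sum_zh(z/n)\big(g(\omega-z)-Eg(\omega-z)\big).$$
Here $h$ is compactly supported and Riemann integrable, and $g$ is a bounded measurable function of the cloud in a fixed square. A sequence $G$ is *extensive* if local statistics $G'$ make $\limsup_n\|G_n-G'_n\|_2$ arbitrarily small.

For $\phi\in L^2(W)$, the normalized sum-pooled feature is
$$L_n(\phi)=\big(D(\phi)-E_0D(\phi)\big)/n.$$

**Lemma 2.5 (Limiting covariance).** *For extensive $G,G'$, the limit $\langle G,G'\rangle=\lim EG_nG'_n$ exists. Moreover $G_n$ converges in law to a centred Gaussian of variance $\|G\|^2:=\langle G,G\rangle$. Each $L(\phi)$ is extensive, $\|L_n(\phi)\|_2\le C\|\phi\|_2$, and*
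$$EG_nL_n(\phi)\to\langle G,L(\phi)\rangle\quad\text{uniformly over }\|\phi\|_2\le1.$$

*Proof.* Let $D_z$ consist of the points with peak in the block of $z$, and $D_z^r$ of those among them with reach at most $r$. Since $|D_z|\le C$, Lemma 2.2 gives
$$\|D_z(\phi)\|_2\le C\|\phi\|_2,\qquad\|D_z(\phi)-D^r_z(\phi)\|_2\le Ce^{-c\sqrt r}\|\phi\|_2.$$
Lemma 2.4 now bounds $\|L_n(\phi)\|_2$. It also shows that the statistic $L_n^r(\phi)$ built from the $D_z^r$ is within $Ce^{-c\sqrt r}\|\phi\|_2$ of $L_n(\phi)$. For bounded $\phi$ this statistic is local. Hence every $L(\phi)$ is extensive.

By approximation, it remains to treat local statistics and $L^r(\phi)$. On a fixed square, compare the law of $\omega-z$ with the Poisson law of constant intensity $f(z/n)$. Their densities with respect to the intensity-$\Lambda$ law are bounded and differ by $o(1)$ in $L^2$, uniformly in $z$. The second density is also $L^2$-continuous in its intensity. So each covariance is, up to $o(1)$, a convergent Riemann sum. By Cauchy–Schwarz, all these estimates are uniform over $\|\phi\|_2\le1$.

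Asymptotic normality of local statistics is the central limit theorem for bounded fields with a fixed range of dependence (Chen and Shao, 2004). ∎

## 3 The Decoupling Theorem

This section passes from covariances to independence. We first find an independent Poisson process hidden in the diagram. We then use it to absorb the diagram points created by a local change to the cloud.

For an integer $T\ge1$, cut $W$ into $(Tn)^2$ congruent triangles, called *$T$-pixels*. Each has sup-diameter below $1/(Tn)$.

**Definition 3.1 (Stable functions).** A sequence of measurable functions $F_n$ on diagrams, with $|F_n|\le1$, is *stable* if the following holds. For every $\beta>0$ there is a $T$ such that, for large $n$, moving one point within its $T$-pixel changes $F_n$ by at most $\beta/n$.

This includes arbitrary functions of the $T$-pixel counts, for any fixed $T$. It also includes functions that are $d_1$-Lipschitz uniformly in $n$.

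### 3.1 A Poisson Reservoir

Call a configuration in a block *isolated* if it lies in the unit disc about the centre. Its discs of radius below $1$ miss those of all points outside the block. Its diagram therefore simply adds to that of the rest of the cloud.

**Lemma 3.1 (Rings).** *There is a law $\mathsf R$ on isolated configurations, with a fixed number of points and bounded Lebesgue density, under which the diagram is a single point uniform on $W$.*

*Proof.* Let $W'$ be the window with parameter $w/2$. For $a=(b,d)\in W'$, let $X(a)$ consist of $k$ points on the circle of radius $d$. One angular gap equals $2\arcsin(b/d)$ and the others are equal. Fix $k$ so large that the first gap is always the largest.

At radius $s<d$, the union of discs retracts radially onto its intersection with the circle of radius $\sqrt{d^2-s^2}$. That intersection is the whole circle exactly when $s\ge b$. For $s\ge d$ the union is star-shaped. Hence the unrestricted diagram of $X(a)$ is $\{a\}$.

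Let $\zeta$ displace each point by at most $\eta=w/20$. By stability, the unrestricted diagram of $X(a)+\zeta$ has one point $\Psi_\zeta(a)$ within $\eta$ of $a$. Its other points have persistence at most $2\eta$ and lie outside $W$. Stability also makes $\Psi_\zeta$ Lipschitz, uniformly in $\zeta$.

For $y\in W$, Brouwer's theorem applied to $a\mapsto y+a-\Psi_\zeta(a)$ on $Q_\eta(y)$ shows that $y$ is in the image of $\Psi_\zeta$. Consequently $|\Psi_\zeta^{-1}(B)|\ge c|B|$ for Borel $B\subset W$.

Take $a$ and $\zeta$ uniform and independent. The configuration has bounded density, and the law of $\Psi_\zeta(a)$ dominates a multiple of the uniform law on $W$. Reweighting by a bounded function of $\Psi_\zeta(a)$ gives $\mathsf R$. ∎

**Lemma 3.2 (Reservoir).** *Let $U$ be a square on which $f\ge\Lambda/2$, and let $M=\lfloor c|U|n^2\rfloor$. We can couple $\omega$ with independent $\omega^\circ,\Xi,\Pi$ so that*
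$$D=D(\omega^\circ)+\Xi+\Pi\quad\text{with probability tending to }1.$$
*Here $\Xi$ consists of $M$ uniform points of $W$, and $\Pi$ is a uniform Poisson process on $W$ of total mass $M$. The cloud $\omega^\circ$ is obtained by emptying some isolated blocks in the middle half of $nU$, chosen independently of the cloud elsewhere. Moreover, $\|L(\phi)\|\ge c\|\phi\|_2$ for all $\phi$.*

*Proof.* In each block of that region, the law of $\omega$ dominates $p(\delta_\emptyset+\mathsf R)/2$ for a constant $p>0$. Generate the block as a mixture, and call it active when this component is used.

With probability tending to $1$, there are at least $4M$ active blocks. In that case empty the first $4M$ to obtain $\omega^\circ$, and otherwise put $\omega^\circ=\omega$. In the first case, given $\omega^\circ$ and the active set, the removed diagram points are $\mathrm{Bin}(4M,\frac12)$ independent uniform points.

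The laws $\mathrm{Bin}(4M,\frac12)$ and $M+\mathrm{Poisson}(M)$ have the same mean and variance. By their local limit theorems, their total variation distance tends to $0$. A conditional maximal coupling gives $\Xi$ and $\Pi$.

Under the same conditioning, each chosen block contributes variance at least $\|\phi\|_2^2/(4|W|)$ to $D(\phi)$. Taking one fixed $U$ proves the last claim. ∎

### 3.2 From Orthogonality to Independence

For extensive $G$, put
$$v(G)=\sup_{\|\phi\|_2\le1}|\langle G,L(\phi)\rangle|.$$

**Proposition 3.1 (Decoupling away from the reservoir).** *Let $U$ be as in Lemma 3.2, and let $G$ be a local statistic whose weights $h$ vanish on $U$. For every stable $F_n$ and every real $t$,*
$$\limsup_n\Big|E\big[F_n(D)e^{itG_n}\big]-e^{-t^2\|G\|^2/2}EF_n(D)\Big|\le C|t|\,|U|^{-1/2}v(G).$$

*Proof.* Write $G_n=n^{-1}\sum_z(g_z-Eg_z)$. The sum runs over $O(n^2)$ sites outside $nU$, and the $g_z$ are uniformly bounded functions of $\omega\cap Q_s(z)$ for an integer $s$.

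We choose in order an integer $R\ge2s$, a mesh $\delta$, and $\beta>0$ together with its $T$. Then we let $n\to\infty$. The symbols $O$ and $o$ refer to this last limit, and are uniform in $z$ and for bounded $t$.

**Step 1: A reversible move.** Construct $\omega^z$ from $\omega$ in two stages. First resample the cloud in $Q_s(z)$. Then cut $Q_R(z)\setminus Q_s(z)$ into squares of side $\delta$, and resample the positions in each square given its number of points. The pair $(\omega,\omega^z)$ is exchangeable.

Put $\Delta_z=D(\omega^z)-D(\omega)$, and let $\Delta_z^r$ be the same difference for the clouds restricted to $Q_r(z)$. Call a number *old* if it is a value of the untouched cloud $\omega\cap(Q_{2R}(z)\setminus Q_R(z))$. Define the symmetric event
$$\mathcal E_z=\{\Delta_z=\Delta_z^{2R},\text{ and no atom of }\Delta_z^{2R}\text{ has two old coordinates}\}.$$
We claim that, for small enough $\delta$, uniformly in $z$ and $n$,
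$$P(\mathcal E_z^c)\le Ce^{-c\sqrt R}.\tag{3.1}$$

Lemma 2.3 handles the first condition. For the second, restrict all clouds to $Q_{2R}(z)$ and consider the two stages separately.

- By Lemma 2.3 with $r=R/2$, except with probability $Ce^{-c\sqrt R}$, the change at the first stage is a difference of diagrams of clouds in $Q_R(z)$. Almost surely these have no old coordinates.
- The second stage moves points by less than $2\delta$. Suppose $4\delta<w$, and that the values are more than $2\delta$ apart both before and after this stage. Old numbers are values of both clouds, so stability forces each point with two old coordinates to be matched to itself. The separation holds with probability tending to $1$ as $\delta\to0$, uniformly by comparison with intensity $\Lambda$.

This proves (3.1). Now set
$$j_z=\big(g_z(\omega)-g_z(\omega^z)\big)\mathbf 1_{\mathcal E_z},\qquad\widetilde G_n=\frac1n\sum_zE[j_z\mid\omega].$$
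The variable $j_z$ is antisymmetric in the pair, so $E\widetilde G_n=0$. Without the indicator, $\widetilde G_n$ would equal $G_n$.

For $r\ge2R$, replacing $\Delta_z$ by $\Delta_z^r$ alters $\mathcal E_z$ with probability at most $Ce^{-c\sqrt r}$. This supplies the local approximants in every use of Lemma 2.4 below. In particular, (3.1) gives
$$\|\widetilde G_n-G_n\|_2\le\theta:=C_Ge^{-c\sqrt R}.\tag{3.2}$$

**Step 2: The exchange identity.** Put $A=D(\omega^\circ)+\Xi$ and $F=F_n(A+\Pi)$. By Lemma 3.2 we may replace $F_n(D)$ by $F$.

For large $n$, the squares $Q_{2R}(z)$ miss the reservoir blocks. Hence $G_n$, $G_n^z:=G_n(\omega^z)$, $j_z$ and $\Delta_z$ depend only on $\omega^\circ$ and the move. The move is also reversible for $\omega^\circ$, and it sends $A$ to $A+\Delta_z$.

Let $\Delta_z^+$ be the positive part of $\Delta_z$. The diagram $A+\Delta_z^+$ is the maximum of $A$ and $A+\Delta_z$, so it is symmetric in the pair. By antisymmetry,
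$$E\big[e^{itG_n}J_z\,F_n(A+\Delta_z^++\Pi)\big]=0,\qquad J_z:=j_z\,\frac{1+e^{it(G_n^z-G_n)}}2.\tag{3.3}$$

On $\mathcal E_z$, the diagram $\Delta_z^+$ is contained in $D(\omega^z\cap Q_{2R}(z))$ and has at most $k=CR^2$ points. Let $\alpha_z=(\alpha_{z,u})_u$ be its pixel counts. Replace each of its points by an independent uniform point of the same pixel. This changes $F_n$ by at most $k\beta/n$.

The pixel counts $Z_u$ of $\Pi$ are independent Poisson variables. Their mean $\lambda=M/(Tn)^2$ converges to a positive constant. By the Mecke formula, adding the uniform points to $\Pi$ has the same effect on expectations as multiplying $F$ by
$$\prod_u\frac{Z_u(Z_u-1)\cdots(Z_u-\alpha_{z,u}+1)}{\lambda^{\alpha_{z,u}}}=\sum_\gamma\binom{\alpha_z}{\gamma}H_\gamma(Z).$$
Here $\gamma$ is a multi-index over the pixels and the $H_\gamma$ are products of Charlier polynomials. They are orthogonal, $H_0=1$, and $EH_\gamma^2=\gamma!\,\lambda^{-|\gamma|}$.

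Define
$$X_z(\gamma)=E\Big[J_z\binom{\alpha_z}\gamma\,\Big|\,\omega\Big],\qquad X(\gamma)=\frac1n\sum_zX_z(\gamma).$$
These are functions of $\omega^\circ$, hence independent of $Z$, and they vanish for $|\gamma|>k$. Summing (3.3) over $z$ and dividing by $n$ yields
$$\Big|E\Big[Fe^{itG_n}\sum_\gamma X(\gamma)H_\gamma(Z)\Big]\Big|\le C_{G,R}\,\beta.\tag{3.4}$$
By orthogonality, the terms with $\gamma\ne0$ contribute at most
$$\Big(\sum_{\gamma\ne0}\gamma!\,\lambda^{-|\gamma|}\big(\operatorname{Var}X(\gamma)+|EX(\gamma)|^2\big)\Big)^{1/2}.\tag{3.5}$$
The weights in this sum are $O(1)$. Steps 3–5 bound its parts.

**Step 3: The variances vanish.** Regard $X_z=(X_z(\gamma))_{\gamma\ne0}$ as a vector in $\ell^2$. Perform two conditionally independent moves at $z$. Then $E\|X_z\|^2$ is at most $O(1)$ times the probability that both moves satisfy $\mathcal E_z$ and add a point to a common pixel.

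The point added by the first move has a coordinate that is not old. That coordinate is the value of a pair or triple containing a point resampled by the first move. So, in the union of the two moved clouds in $Q_{2R}(z)$, two different pairs or triples have values within $1/n$.

This has probability $o(1)$, uniformly in $z$. To see it, cut all of $Q_{2R}(z)$ into $\delta$-squares. Outside an event of arbitrarily small probability, the number of points is bounded and every occupied square has intensity mass bounded below. Given the counts, the points of the union are then independent with bounded densities. Equality of two different values is a Lebesgue-null event, so the claim follows by dominated convergence.

Lemma 2.4, with $a=o(1)$ and $a'=O(1)$, now gives $\sum_{\gamma\ne0}\operatorname{Var}X(\gamma)=o(1)$.

**Step 4: The means of order at least two vanish.** Let $D^*$ be the diagram of a Poisson process of intensity $\Lambda$ on $Q_{2R}(0)$. Let $\alpha^*$ be its pixel counts, and let $q$ be the mean measure of its ordered pairs of distinct points. Comparison of densities gives $|EX_z(\gamma)|\le O(1)\,E\binom{\alpha^*}\gamma$.

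Write the square of the last expectation using two independent copies of $D^*$. If both copies dominate a multi-index of order at least two, they dominate one of order exactly two. Hence
$$\sum_{|\gamma|\ge2}|EX(\gamma)|^2\le O(n^2)\sum_{u,u'}q(u\times u')^2.\tag{3.6}$$

The image of $q$ under $(b,d,b',d')\mapsto(b,d,b')$ is absolutely continuous. Indeed, $b$ and $b'$ are half-lengths of two distinct edges, and $d$ is the circumradius of a triangle. These edges and the sides of the triangle number at most five. Any nonempty graph with at most five edges has a vertex of degree one or two. By induction, the edge lengths have independent gradients when no three points are collinear. The triangle has a side other than the two birth edges, and the derivative of $d$ in that side length vanishes only for right triangles. So $(b,d,b')$ is a submersion almost everywhere, which proves the claim.

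For any $\eta>0$ we can therefore write $q=q_1+q_2$, where $q_1(u\times u')\le C_{\eta,R}\,n^{-3}$ and $q_2$ has total mass at most $\eta$. Lemma 2.2 gives $q(u\times u')\le k\,ED^*(u)=O(n^{-2})$. Thus
$$\sum_{u,u'}q(u\times u')^2\le C_{\eta,R}\,n^{-3}+\eta\,O(n^{-2}).$$
Since $\eta$ is arbitrary, (3.6) is $o(1)$.

**Step 5: The means of order one are covariances.** We have $J_z=j_z+O(1/n)\mathbf 1_{\mathcal E_z}$ and $E[\alpha_{z,u}\mathbf 1_{\mathcal E_z}]=O(n^{-2})$. Exchanging the pair swaps the positive and negative parts of $\Delta_z$, so
$$E[j_z\alpha_{z,u}]=\tfrac12E[j_z\Delta_z(u)]=-E[j_zD(u)].$$
For the unit multi-index at $u$, it follows that $EX(\gamma)=-E[\widetilde G_nD(u)]+O(n^{-2})$. Duality over functions constant on pixels gives
$$\Big(\lambda^{-1}\sum_u\big|E[\widetilde G_nD(u)]\big|^2\Big)^{1/2}\le\Big(\frac{n^2|W|}{M}\Big)^{1/2}\sup_{\|\phi\|_2\le1}\big|E\widetilde G_nL_n(\phi)\big|.$$
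By (3.2), Lemma 2.5 and Steps 3–4, the quantity (3.5) is at most
$$C|U|^{-1/2}\big(v(G)+\theta\big)+o(1).$$
The constant does not depend on $T$.

**Step 6: The term of order zero.** Since $G_n^z-G_n=O(1/n)$,
$$X(0)=\widetilde G_n+\frac{it}{2n}\sum_zE[j_z(G_n^z-G_n)\mid\omega]+O(1/n).$$
The middle term has mean $-itE[\widetilde G_nG_n]$ by antisymmetry, and variance $O(n^{-2})$ by Lemma 2.4. So $X(0)$ is within $(1+|t|\|G\|)\theta+o(1)$ of $G_n-it\|G\|^2$ in $L^2$.

Let $y_n(t)=E[Fe^{itG_n}]$, which does not depend on $R,\delta,\beta$ or $T$. Insert these bounds in (3.4). Let $n\to\infty$, then $\beta\to0$, then $R\to\infty$. Uniformly for bounded $t$,
$$|y_n'(t)+t\|G\|^2y_n(t)|\le C|U|^{-1/2}v(G)+o(1).$$
Integrating this differential inequality from $0$ proves the proposition. ∎

**Theorem 3.1 (Decoupling).** *Let $G$ be extensive, with $\langle G,L(\phi)\rangle=0$ for all $\phi\in L^2(W)$. For every stable $F_n$ and real $t$,*
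$$E\big[F_n(D)e^{itG_n}\big]-e^{-t^2\|G\|^2/2}\,EF_n(D)\to0.$$

*Proof.* Fix a square on which $f\ge\Lambda/2$, and cut it into $k^2$ equal squares. Choose a local $G'$ with $\|G-G'\|\le k^{-2}$, so that $v(G')\le Ck^{-2}$.

For each small square $U$, let $G'_U$ be the part of $G'$ from sites in $nU$. These parts and the remainder are mutually orthogonal, since only $O(n)$ pairs of sites interact across boundaries. So some $U$ satisfies $\|G'_U\|\le\|G'\|/k$.

For the same reason, after approximating $L$ by $L^r$, only the part of $L(\phi)$ from sites in $nU$ correlates with $G'_U$ in the limit. By Lemma 2.4 that part has norm at most $C\|\phi\|_2/k$. Hence $v(G'_U)\le C_Gk^{-2}$.

The statistic $G''=G'-G'_U$ thus satisfies $\|G-G''\|\le C_G/k$ and $|U|^{-1/2}v(G'')\le C_G/k$. Apply Proposition 3.1 to $G''$ and let $k\to\infty$. ∎

## 4 Classification Guarantees

We now apply Theorem 3.1 to the part of the log-likelihood ratio that is orthogonal to the sum-pooled features.

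The label $Y\in\{0,1\}$ is uniform, and the cloud has law $P_Y$. We assume $P_1\ll P_0$ and that, for some extensive $S$,
$$\log\frac{dP_1}{dP_0}=S_n-\tfrac12\|S\|^2+o_{P_0}(1).\tag{4.1}$$
Two standard families satisfy (4.1).

- **Intensity changes.** $P_1$ is Poisson with intensity $f(x/n)(1+h(x/n)/n)$, for continuous $h$. Expand the logarithm and truncate the block counts.
- **Local interactions.** $dP_1/dP_0$ is proportional to $e^{S_n}$, for any local statistic $S$. Use Lemma 2.5 and the bounded exponential moments of $S_n$.

Under (4.1), the likelihood ratios converge in law to a variable of mean one. They are therefore uniformly integrable, and $P_1$ is contiguous to $P_0$. By Le Cam's third lemma (van der Vaart, 1998, Ex. 6.7), extensive statistics remain jointly Gaussian in the limit under $P_1$. Their covariances are unchanged and their means become $\langle S,G\rangle$.

### 4.1 The Accuracy Ceiling

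**Definition 4.1 (Mahalanobis margin).** The *margin* is the largest standardized mean shift of a sum-pooled feature:
$$\rho=\sup_{\phi\ne0}\frac{\langle S,L(\phi)\rangle}{\|L(\phi)\|}.$$

By Lemmas 2.5 and 3.2, the norm $\|L(\phi)\|$ is equivalent to $\|\phi\|_2$. So there is a unique $\psi\in L^2(W)$ with $\langle L(\psi),L(\phi)\rangle=\langle S,L(\phi)\rangle$ for all $\phi$, and $\rho=\|L(\psi)\|$.

**Definition 4.2 (Certified accuracy).** A *classifier* is a measurable map $\chi$ from diagrams to $\{0,1\}$. Its certified accuracy for a metric $\mathsf d$ and a radius $\tau$ is
$$\operatorname{acc}(\chi;\mathsf d,\tau)=P\big(\chi(A)=Y\text{ for every }A\text{ with }\mathsf d(A,D)\le\tau\big).$$

**Lemma 4.1 (Change of measure).** *Let $F_n$ be stable with values in $[0,1]$. Suppose that $(F_n(D),L_n(\psi))$ converges in law to $(F,\xi)$ under $P_0$, along a subsequence. Along that subsequence,*
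$$E_1F_n(D)\to E\big[Fe^{\xi-\rho^2/2}\big].$$

*Proof.* The statistic $G=S-L(\psi)$ is orthogonal to every $L(\phi)$, and $\|S\|^2=\rho^2+\|G\|^2$.

For Lipschitz $\phi$, moving a point within its pixel changes $L_n(\phi)$ by $O(n^{-2})$. So $\exp(is_1F_n+is_2L_n(\phi))$ is stable for real $s_1,s_2$. Apply Theorem 3.1 to it, and let $\phi\to\psi$ in $L^2$. This shows that $(F_n(D),L_n(\psi),G_n)$ converges in law to $(F,\xi,\xi')$, where $\xi'\sim N(0,\|G\|^2)$ is independent of $(F,\xi)$.

By (4.1) and uniform integrability,
$$E_1F_n(D)\to E\big[Fe^{\xi-\rho^2/2}e^{\xi'-\|G\|^2/2}\big].$$
The last factor is independent of the others and has mean one. ∎

**Theorem 4.1 (Ceiling for all certified classifiers).** *For every $\varepsilon>0$ and every sequence of classifiers $\chi_n$,*
$$\limsup_n\operatorname{acc}(\chi_n;d_{\mathcal B},\varepsilon/n)\le\mathsf N(\rho/2),\qquad\limsup_n\operatorname{acc}(\chi_n;d_1,\varepsilon)\le\mathsf N(\rho/2).$$

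*Proof.* For the bottleneck distance, take $T\ge1/\varepsilon$. Let $F_n(A)$ be the value of $\chi_n$ after each point of $A$ is moved to the centre of its $T$-pixel. For $d_1$, let
$$F_n(A)=\min\{1,\ d_1(A,\chi_n^{-1}(0))/\varepsilon\}.$$

In both cases $F_n$ is stable and agrees with every certified prediction. So the certified accuracy is at most $\frac12(1+E_1F_n-E_0F_n)$. By Lemma 4.1, with $\xi\sim N(0,\rho^2)$,
$$\limsup_n\,(E_1F_n-E_0F_n)\le E\big(e^{\xi-\rho^2/2}-1\big)_+=2\mathsf N(\rho/2)-1.\qquad∎$$

**Remark 4.1 (Scope of the ceiling).** The classifiers may depend on $P_0$ and $P_1$, so the theorem covers every architecture and any amount of training data. Certified accuracy decreases with the radius, so it also covers all larger radii. Lemma 4.1 and the Neyman–Pearson lemma give the corresponding statement for tests: a stable test of level $\alpha$ has limiting power at most $\mathsf N(\rho+\mathsf N^{-1}(\alpha))$.

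### 4.2 Certification Is Necessary

**Theorem 4.2 (Exact diagrams contain more).** *Let $w\le1/40$, and let $f=\Lambda$ on a square $U$. For every $\eta>0$ there is a $P_1$ satisfying (4.1), with $\rho=0$, for which some classifiers have ordinary accuracy at least $1-\eta$ for all large $n$.*

*Proof.* Let $\operatorname{def}(A)$ be $2|A|$ minus the transcendence degree over $\mathbb Q$ of the coordinates of $A$. This Borel function is superadditive. Adding one point changes it by at most $2$. Adding an independent point with a density almost surely leaves it unchanged.

By Lemma 2.3, resampling one block changes at most $Cr^2$ diagram points, except with probability $Ce^{-c\sqrt r}$. The Efron–Stein inequality therefore gives
$$\operatorname{Var}_0\operatorname{def}(D)\le Cn^2.\tag{4.2}$$

Take the hexagon of $19$ points in the triangular lattice of spacing $2/5$. Its $24$ triangles give $24$ copies of the point $(1/5,\,2/(5\sqrt3))$, which is interior to $W$. Let $\mathsf C$ be the law of a small uniform perturbation of this hexagon. The perturbed diagram has $24$ points. Their $48$ coordinates are algebraic over the $38$ coordinates of the cloud, so the defect is at least $10$.

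By Lemma 2.2, a uniformly chosen point of this diagram has bounded density. Reweight $\mathsf R$ to a law $\mathsf R'$ whose single diagram point has that density. The signed measure
$$\mathsf C+23\,\delta_\emptyset-24\,\mathsf R'$$
has total mass zero and mean diagram zero. It has a bounded density $g$ with respect to the Poisson law of a block.

Define $P_1$ by giving each block inside $nU$ the density $1+\kappa g/n$, independently. A Taylor expansion gives (4.1) with $S_n=\kappa n^{-1}\sum_zg(\omega-z)$. All the configurations involved are isolated, so additivity gives $E_0[g(\omega-z)D(\phi)]=0$. Hence $\rho=0$.

Couple the classes so that each such block differs with probability $24\kappa/n$. A differing block contains an $\mathsf R'$-ring in class $0$. In class $1$ it contains a hexagon with probability $1/24$ and is otherwise empty. Removing the rings almost surely preserves the defect, and each hexagon raises it by at least $10$. With probability tending to $1$, the defect in class $1$ thus exceeds that in class $0$ by at least $c\kappa n$.

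Threshold the defect at $E_0\operatorname{def}(D)+c\kappa n/2$. By (4.2) and Chebyshev's inequality, the error is at most $C/\kappa^2+o(1)$. Take $\kappa$ large. ∎

## 5 Deployment: Certificate and Pipeline

We next identify the probability that an individual prediction is correct. We then show that a finite landmark embedding recovers this probability and attains the ceiling. Write $\sigma(x)=1/(1+e^{-x})$.

### 5.1 The Per-Prediction Posterior

**Theorem 5.1 (One sum-pooled feature is sufficient).** *Fix $T$, and let $\pi_n$ be the conditional probability that $Y=1$ given all $T$-pixel counts of $D$. Under either class,*
$$\pi_n-\sigma\big(L_n(\psi)-\rho^2/2\big)\to0\quad\text{in probability}.$$

*Proof.* Let $\ell_n$ be the likelihood ratio of the counts, so that $\pi_n=\ell_n/(1+\ell_n)$. Let $\psi_n$ be the pixelwise average of $\psi$. Then $\psi_n\to\psi$ in $L^2$, and so $L_n(\psi_n)-L_n(\psi)\to0$ in $L^2(P_0)$.

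For $B>0$, put $\ell_n'=\min\{B,e^{L_n(\psi_n)-\rho^2/2}\}$. The indicators of $\{\ell_n>\ell'_n\}$ and of its complement are functions of the counts, hence stable. Applying Lemma 4.1 to both gives
$$\limsup_nE_0|\ell_n-\ell_n'|\le E\big(e^{\xi-\rho^2/2}-B\big)_+.$$
Letting $B\to\infty$ shows that $\ell_n-e^{L_n(\psi)-\rho^2/2}\to0$ in $P_0$-probability. Contiguity transfers this to $P_1$. ∎

### 5.2 The Landmark Pipeline

Choose landmarks $p_1,\dots,p_K\in W$ and a common radius $r\le w/2$. Following Majhi et al. (2026b), set
$$\varphi_k(a)=\big(r-\|a-p_k\|_\infty\big)_+,\qquad\Phi(A)=\big(A(\varphi_1),\dots,A(\varphi_K)\big).$$
Discard tents until the remaining ones are linearly independent on $W$. From $m$ independent training diagrams per class, compute the class means $\hat\mu_0,\hat\mu_1$ and the pooled covariance $\hat\Sigma$. Fisher's rule $\hat\chi$ predicts $1$ when
$$\hat s(A)=(\hat\mu_1-\hat\mu_0)^\top\hat\Sigma^{-1}\Big(\Phi(A)-\frac{\hat\mu_0+\hat\mu_1}2\Big)$$
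is positive. Set $\hat s=0$ if $\hat\Sigma$ is singular.

**Theorem 5.2 (Landmarks attain the ceiling).** *For every $\eta>0$ there are $r,\delta>0$ with the following property. Fix any landmarks with covering radius at most $\delta$ in $W$, for instance by farthest-point sampling. Then there are $m$ and $\varepsilon>0$ such that, for every $T$ and all large $n$,*
$$\min\big\{\operatorname{acc}(\hat\chi;d_{\mathcal B},\varepsilon/n),\ \operatorname{acc}(\hat\chi;d_1,\varepsilon)\big\}\ge\mathsf N(\rho/2)-\eta,\qquad E\big|\sigma(\hat s(D))-\pi_n\big|\le\eta.$$
*Probabilities include the training draw.*

*Proof.* **Step 1: Approximation.** Approximate $\psi$ in $L^2$ by a continuous function supported in the interior of $W$. For small $r$, this function is uniformly close to its convolution with the normalized tent. For small $\delta$, the convolution is uniformly close to its Riemann sum over the Voronoi cells of the landmarks. So the span of the tents comes as close to $\psi$ as we wish.

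Let $\psi_K$ be the projection of $\psi$ on this span for the inner product $\langle L(\cdot),L(\cdot)\rangle$. Then $\rho_K=\|L(\psi_K)\|$ is the Mahalanobis margin of the landmark features, and $\rho^2-\rho_K^2=\|L(\psi-\psi_K)\|^2$ is as small as we wish.

**Step 2: Estimation.** Fisher's score is unchanged if $\Phi(D)$ is replaced by $(L_n(\varphi_k))_k$. As $n\to\infty$ with $m$ fixed, the training and test features converge jointly to two Gaussian classes with a common covariance. This covariance is invertible by Lemma 3.2.

In the Gaussian limit, the score converges in probability to $L(\psi_K)-\rho_K^2/2$ as $m\to\infty$. This differs from $L(\psi)-\rho^2/2$ by a Gaussian of variance $\rho^2-\rho_K^2$ and mean $\pm(\rho^2-\rho_K^2)/2$. Together with Theorem 5.1, this gives the claim about $\pi_n$.

If $\rho>0$, the sign of $L(\psi)-\rho^2/2$ has accuracy $\mathsf N(\rho/2)$, and the accuracy of $\hat\chi$ approaches this value. If $\rho=0$, the two limiting classes coincide and the limiting accuracy is $1/2$.

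**Step 3: Certification.** Write $\hat s(A)=A(\hat\phi)/n+\text{const}$. By Step 2, the Lipschitz constant of $\hat\phi$ is tight as $n\to\infty$.

For $\varepsilon<w/2$, neither type of perturbation can match a point to the diagonal. Since $|D|\le Cn^2$, each changes the score by at most $C\varepsilon\operatorname{Lip}(\hat\phi)$. For fixed large $m$, the limiting score has no atom at $0$. So for small $\varepsilon$, the prediction is certified outside an event of arbitrarily small probability. ∎

## 6 Discussion

Theorems 4.1 and 5.2 determine the optimal certified accuracy:
$$\lim_{\varepsilon\downarrow0}\ \limsup_{n\to\infty}\ \sup_\chi\ \operatorname{acc}(\chi;d_{\mathcal B},\varepsilon/n)=\mathsf N(\rho/2).$$
The same identity holds with $\liminf$ in place of $\limsup$, and for $d_1$ at radius $\varepsilon$. In this model, ranking windows by their Mahalanobis margin is the same as ranking them by the best certified accuracy of any method. Relations between diagram points can carry further information, as Theorem 4.2 shows, but it does not survive rounding at any fixed multiple of $1/n$.

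**Limitations.**

- The results concern degree-one alpha diagrams in the plane, in a compact window, with a Poisson reference class. They do not cover graph filtrations or dynamically generated clouds such as Orbit5k.
- The classes must satisfy (4.1). Classes with different limiting covariances can require a nonlinear rule on the landmark features.
- The statements are asymptotic. We give no rates for $n$, $K$ or $m$ in terms of $\eta$, and we report no experiments.

**Future work.** The extra information in Theorem 4.2 is present in exact arithmetic and absent at resolution $\varepsilon/n$. We do not know the resolution at which it first becomes usable. It is also open whether Theorem 3.1 holds in intermediate homological degrees, where the description by peaks is unavailable.
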